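# MMD Graph Distance: A Fifth-Root Law for Approximation by Positive Definite Kernels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The MMD graph kernel of Sun & Fan (2024) compares two graphs through the largest maximum mean discrepancy (MMD) between their node representations over a family of Gaussian bandwidths. We ask how accurately a positive definite kernel can reproduce this distance on graphs with $n$ nodes. First, we show that the MMD graph kernel itself is indefinite for every finite family with at least two bandwidths. Second, we show that when the family spans $\nu$ scales, the best single MMD has distortion $\min\{\nu,n\}^{1/2}$. Third, and mainly, we show that the best graph kernel has distortion $\min\{\nu^{1/2},n^{1/5}\}$. Both rates are tight for every Gaussian family, up to logarithmic factors in $n$ and $\nu$, and the upper bounds do not depend on the attribute dimension. A nonlinear readout can therefore approximate a supremum of MMDs polynomially better than any MMD can. With infinitely many scales, the optimal distortion rises to $\Theta(\sqrt n)$.

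## 1 INTRODUCTION

A graph can be summarized by the distribution of its propagated node features, and two such distributions can be compared by an MMD. No single bandwidth suits every pair of graphs. The MMD graph kernel (**MMD-GK**) of Sun & Fan (2024) therefore uses the generalized MMD of Sriperumbudur et al. (2009), which selects the most discriminating bandwidth for each pair. The exponential of the negative squared distance is then passed to a kernel method.

Sun & Fan state that this similarity is positive definite because the distance comes from a Hilbert space. That reasoning is valid for one bandwidth, but a maximum of Hilbertian distances need not be Hilbertian, and we show that the conclusion fails. This leaves a natural question: *how much of the bandwidth-adaptive distance can a positive definite kernel retain?*

Two bounds follow from known facts. Adding the kernels of a family $\mathcal K$ preserves all distances within a factor $\sqrt{|\mathcal K|}$. Keeping only the smallest bandwidth preserves them within $\sqrt{2n}$, by an inequality of Vybíral (2020). Both remedies are single MMDs, and we prove that no single MMD does essentially better on a geometric grid of bandwidths.

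General graph kernels can do much better, because a graph has a limited and integer amount of mass to distribute among the scales. We construct a feature map that exploits this and has distortion $n^{1/5}$, up to logarithmic factors. We also prove a matching lower bound for all kernels. For example, with the bandwidths $10,10^2,\dots,10^n$, the best MMD has distortion $\Theta(n^{1/2})$, while the best kernel has distortion $n^{1/5+o(1)}$.

## 2 PRELIMINARY

Throughout, $n\ge2$ and $m=2n$. The letters $c,C$ denote positive absolute constants, and logarithms are natural. "Positive definite" allows singular Gram matrices. We identify a Gaussian family with its nonempty set of bandwidths $\mathcal K\subset(0,\infty)$. We write $\chi_h$ for the feature map of $k_h(x,y)=e^{-|x-y|^2/h}$.

**Definition 1.** *(Generalized MMD Norm) For a finitely supported $f:\mathbb R^d\to\mathbb R$, let*

$$\|f\|_h^2=\sum_{x,y}f(x)f(y)k_h(x,y),\qquad \|f\|_{\mathcal K}=\sup_{h\in\mathcal K}\|f\|_h .$$

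For a set $v$, we write $f_v$ for the restriction of $f$ to $v$, and $f(v)=\sum_{x\in v}f(x)$. Feature maps of points are extended linearly, so that $\|f\|_h=\|\chi_h(f)\|$.

**Definition 2.** *(MMD-GK) Let $G$ have adjacency matrix $A$ and node features $Z\in\mathbb R^{n\times d}$. Put $U=\tilde D^{-1/2}(A+I)\tilde D^{-1/2}$, where $\tilde D$ is the degree matrix of $A+I$. Let $a_G=\sum_i\delta_{z_i}$, where the $z_i$ are the rows of $U^LZ$. For two graphs with $n$ nodes,*

$$\hat d_{\mathcal K}(G,G')=\tfrac1n\|a_G-a_{G'}\|_{\mathcal K},\qquad s_L(G,G')=\exp\big(-\gamma\,\hat d_{\mathcal K}^2(G,G')\big).$$

Let $\mathcal M_n$ be the set of $n$-point multisets in $\mathbb R^d$. The matrix $U$ is invertible for the edgeless graph, and also for the star when $n\ge3$. Hence every element of $\mathcal M_n$ occurs as some $a_G$ at every depth $L$, and we may work with $\mathcal M_n$ directly.

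**Definition 3.** *(Kernel Distortion) $D(n,\mathcal K)$ is the infimum of all $D$ such that, for every $d$, some map $F$ from $\mathcal M_n$ to a Hilbert space satisfies*

$$\|a-b\|_{\mathcal K}\le\|F(a)-F(b)\|\le D\|a-b\|_{\mathcal K}\qquad\text{for all }a,b\in\mathcal M_n. \tag{1}$$

*$D_{\rm MMD}(n,\mathcal K)$ is the same infimum over maps of the form $F(a)=\sum_x a(x)\psi(x)$.*

The first quantity ranges over all positive definite graph kernels. The second ranges over all MMDs, with an arbitrary kernel on the node representations.

**Definition 4.** *(Number of Scales) $\nu=\nu(\mathcal K)$ is the supremum of the sizes of finite subsets of $\mathcal K$ whose consecutive elements have ratio at least $2$.*

The family $\{10^{-2},\dots,10^2\}$ used by Sun & Fan has $\nu=5$. An interval $[h,Rh]$ has $\nu=1+\lfloor\log_2R\rfloor$.

## 3 MMD-GK AND SINGLE MMDS

### 3.1 INDEFINITENESS OF MMD-GK

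**Theorem 1.** *Let $\mathcal K$ be finite with $|\mathcal K|\ge2$. For every $n\ge2$, $d\ge1$, $L\ge0$ and $\gamma>0$, the similarity $s_L$ is not positive definite on attributed graphs with $n$ nodes.*

So no choice of $\gamma$ or $L$ repairs the problem. The proof is in Appendix B.1.

### 3.2 DISTORTION OF A SINGLE MMD

**Theorem 2.** *For every Gaussian family $\mathcal K$,*

$$c\min\{\nu,n\}^{1/2}\le D_{\rm MMD}(n,\mathcal K)\le\min\big\{\sqrt{2n},\;C\sqrt\nu\,\log^{3/2}(2n)\big\}.$$

The lower bound covers every learned node encoder followed by a sum or mean readout, when it is applied to the rows of $U^LZ$. The proof is in Appendix B.2.

## 4 GENERAL GRAPH KERNELS

### 4.1 THE FIFTH-ROOT LAW

Our main result is the following.

**Theorem 3.** *For every Gaussian family $\mathcal K$ with $\nu<\infty$,*

$$c\min\{\nu^{1/2},n^{1/5}\}\le D(n,\mathcal K)\le C\min\{\nu^{1/2},n^{1/5}\}\log^5(2n\nu).$$

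Three consequences follow: *1) up to logarithms, the family matters only through its number of scales; 2) scales beyond the first $n^{2/5}$ cost only logarithmic factors; 3) the upper bound applies to Deep MMD-GK with any fixed weights, since it uses only the multiset of node representations.*

The proof (Appendix B.3) reduces to widely separated bandwidths. Put

$$\epsilon=m^{-10},\qquad J=\lceil8\log m\rceil+1,\qquad r=n^{3/5}.$$

Consider bandwidths $h_{-J}<\dots<h_q$ with $q\ge1$ and consecutive ratios at least $m^{80}$. Their length scales $\sigma_j=\sqrt{h_j}$ satisfy $\sigma_{j-1}\le\epsilon^4\sigma_j$.

**Definition 5.** *(Adapted Hierarchy) A hierarchy $P$ is a sequence of partitions $P_{-J},\dots,P_q$ of $\mathbb R^d$, each refining the next. Write $P_j(x)$ for the cell containing $x$, and $x\sim_jy$ if $P_j(x)=P_j(y)$. The hierarchy is adapted to a set $X$ if, for all $x,y\in X$ and all applicable $j$,*

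$$x\not\sim_j y\ \Rightarrow\ |x-y|\ge\sigma_j/\epsilon,\qquad x\sim_{j-1}y\ \Rightarrow\ |x-y|\le\epsilon\sigma_j .$$

Algorithm 1 records only the part of each scale that is not predicted by finer scales. A *dyadic interval* is a set $(i,j]=(l2^t,(l+1)2^t]\subset(0,q]$ with integers $l,t\ge0$. The vectors $\mathbf e_v$ are orthonormal.

---

**Algorithm 1:** Residual feature map

**Input:** $a\in\mathcal M_n$ and the separated bandwidths above.

1. *Partition.* Let $\rho_j$ be the power of two in $[\sigma_j/\epsilon^2,2\sigma_j/\epsilon^2)$. Draw a standard Gaussian $\zeta\in\mathbb R^d$ and an independent uniform $\tau\in[0,\rho_q)$, shared by all inputs. The cell $P_j(x)$ is indexed by $\lfloor(\langle\zeta,x\rangle+\tau)/\rho_j\rfloor$. Set $\varphi_j(x)=\mathbf e_{P_j(x)}\otimes\chi_{h_j}(x)$.

2. *Residuals.* For each dyadic interval $(i,j]$, set
$$g_{ij}(a)=\big(\|\varphi_j(a_v)\|-\|\varphi_i(a_v)\|\big)_{v\in P_j}.$$
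For each $1\le j\le q$, omitting cells that contain no point of $a$, set
$$g_j(a)=\varphi_j(a)-\sum_{v\in P_j}\ \sum_{u\in P_{j-1},\,u\subset v}\frac{\|\varphi_{j-1}(a_u)\|^2}{\|\varphi_{j-1}(a_v)\|}\cdot\frac{\varphi_j(a_u)}{a(u)} .$$
Collect all these vectors as $g(a)=(g_\alpha(a))_\alpha$. If $P$ is not adapted to the support of $a$, set $g(a)=0$ instead.

3. *Compression.* Let $\Psi$ be the feature map of the kernel $e^{-\|z-z'\|^2}$ on Hilbert space. Let $S(z)=(1-r/(4\|z\|))_+\,z$. Set
$$F_P(a)=\Big(r\,\Psi\big(g(a)/r\big),\ \big(S(g_\alpha(a))\big)_\alpha\Big).$$

**Output:** the random vector $F(a)=F_P(a)$, as an element of the Hilbert space with norm $(\mathbb E\|\cdot\|^2)^{1/2}$.

---

**Key Steps:** We ignore logarithms in this outline. Suppose $N=\|a-b\|_{\mathcal K}\ge1$. Each residual changes by $O(N)$ between $a$ and $b$. Because masses are integers, these changes sum to $O(N^2)$. The first component of $F$ therefore stretches distances by at most $r^{1/3}$. Because the total mass is $n$, only $n/r$ residuals survive the threshold, so the second component stretches distances by at most $\sqrt{n/r}$. The first component detects distances below $r$, and the second detects those above $r$. The two costs balance at $r=n^{3/5}$, where both equal $n^{1/5}$. Distances below $1$ need a separate argument.

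### 4.2 INFINITELY MANY SCALES

Some dependence on $\nu$ must remain in the $n^{1/5}$ bound, as the next result shows (Appendix B.4).

**Theorem 4.** *If $\nu=\infty$, then $\sqrt{n/10}\le D(n,\mathcal K)\le\sqrt{2n}$.*

Table 1: Optimal distortion on graphs with $n$ nodes, up to factors $n^{o(1)}$.

| Number of scales | Best single MMD | Best graph kernel |
|---|---|---|
| $\nu\le n^{2/5}$ | $\nu^{1/2}$ | $\nu^{1/2}$ |
| $n^{2/5}\le\nu\le n$ | $\nu^{1/2}$ | $n^{1/5}$ |
| $n\le\nu\le\exp(n^{o(1)})$ | $n^{1/2}$ | $n^{1/5}$ |
| $\nu=\infty$ | $n^{1/2}$ | $n^{1/2}$ |

## 5 RELATED WORK

Appendix A reviews earlier results and credits the tools that we use.

## 6 CONCLUSION

We have determined, up to logarithmic factors, how well positive definite kernels can reproduce the distance behind MMD-GK. The cost of bandwidth adaptation grows like $\sqrt\nu$ and then levels off at $n^{1/5}$, while every single MMD continues to deteriorate until $\sqrt n$.

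The results have three limits. The $n^{1/5}$ upper bound concerns graphs of equal size, and it uses an extension theorem, so we make no claim about running time. The lower bounds for a prescribed family use continuous attributes whose dimension may grow. Finally, we do not locate the transition from $n^{1/5}$ to $\sqrt n$, beyond showing that it requires $\log\nu$ to be at least a power of $n$.

## A RELATED WORK

### A.1 KERNELS FROM DISTANCES

Schoenberg (1938) showed that $e^{-\gamma d^2}$ is positive definite for all $\gamma>0$ exactly when the distance $d$ is Hilbertian. Christmann & Steinwart (2010) studied this kernel for a single MMD, and Feragen et al. (2015) found obstructions for geodesic distances. Families of bandwidths have mainly been studied for estimation and testing (Sriperumbudur et al., 2009; Schrab et al., 2023).

Distortion bounds are known for transport distances (Naor & Schechtman, 2007) and for quotient metrics on graphs and point clouds (Blum-Smith et al., 2025). Liu et al. (2026) obtained the sharp order $n^{1/4}$ for the edit distance between cluster graphs. Amir et al. (2023) showed that finite-dimensional sum pooling is not bi-Lipschitz for the Wasserstein distance. These results concern other metrics. We know of no earlier determination of the distortion of the generalized MMD.

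### A.2 TOOLS

Apart from textbook facts, we use two results without proof.

**Fact 1** (Mendel & Naor, 2008, Theorem 1.12). *Every embedding of $\{0,\dots,p\}^k$ with the $\ell_\infty$ metric into Hilbert space has distortion at least $c\min\{\sqrt k,p\}$.*

**Fact 2** (Naor et al., 2006, Theorem 2.4, building on Ball, 1992). *For $2\le p<\infty$, every Lipschitz map from a subset of $L_p$ to $L_2$ extends to all of $L_p$, with its Lipschitz constant multiplied by at most $24\sqrt{p-1}$.*

For real bandwidths, Lemma 2 follows from Vybíral (2020). Our proof for complex bandwidths uses a two-copy identity from quantum optics (Lupu-Gladstein et al., 2024, Eq. 6). Theorem 4 applies the interlacing argument of Kalton (2007) and the stability of Hilbert space (Krivine & Maurey, 1981). The random partitions are nested versions of those of Datar et al. (2004). The logarithmic accounting in Lemmas 5 and 7 is modeled on heavy-path decompositions (Sleator & Tarjan, 1983). Fekete points, dyadic decompositions, soft thresholding and truncation by a Gaussian feature map are standard devices.

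## B PROOF FOR THEOREMS

### B.1 PROOF OF THEOREM 1

*Proof.* It suffices to take $d=1$. Let $a=(n-1)\delta_0+\delta_\eta$, let $a_t$ be its translate by $t$, and put $E_h(t)=\|a-a_t\|_h^2$. Each $E_h$ is even, entire, and zero at $t=0$. Its second derivative at $0$ is continuous in $\eta$ and equals $4n^2/h$ when $\eta=0$. We can therefore fix a small $\eta>0$ such that $h_*=\min\mathcal K$ maximizes $E_h(t)$ for all small $t$.

As $t\to\infty$,

$$E_h(t)\to2\big((n-1)^2+1+2(n-1)e^{-\eta^2/h}\big),$$

which is strictly increasing in $h$. So $h_*$ is not a maximizer for large $t$.

Suppose that $s_L$ is positive definite. By Bochner's theorem, $\exp(-\gamma n^{-2}\max_hE_h(t))$ is the characteristic function of a probability law. Near $0$ it agrees with the entire function $\exp(-\gamma n^{-2}E_{h_*}(t))$. The law thus has moments of all orders, and its moment series has infinite radius of convergence. Its characteristic function is then entire, so the two functions agree for all $t$. This contradicts the behavior at infinity. $\square$

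### B.2 PROOF OF THEOREM 2

We need three lemmas, proved in Appendix C.

**Lemma 1.** *Let $q<\nu$. Let $P_0,\dots,P_q$ be partitions of a finite set, each refining the next, with $P_0$ consisting of singletons. Put $Q_j(f)=\sum_{v\in P_j}f(v)^2$. The set can be placed in a Euclidean space so that every $f$ on it with total sum zero satisfies*

$$\tfrac15\max_jQ_j(f)\le\|f\|_{\mathcal K}^2\le\max_jQ_j(f).$$

**Lemma 2.** *Let $f$ have at most $m$ support points, and let $E(h)=\sum_{x,y}f(x)f(y)e^{-|x-y|^2/h}$. Then $|E(h)|\le mE(h_*)$ for all real $h_*>0$ and all complex $h$ with $\operatorname{Re}h\ge h_*$.*

**Lemma 3.** *If $\nu<\infty$, there is a family $\mathcal K'$ of size at most $C(\nu+\log m)\log m$ with at most $C\log^2m$ elements in each interval $[h,m^{80}h]$, such that every $f$ with at most $m$ support points satisfies*

$$\|f\|_{\mathcal K'}\le\|f\|_{\mathcal K}\le C\sqrt{\log m}\,\|f\|_{\mathcal K'}.$$

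*Proof of the upper bounds.* Let $h_*=\inf\mathcal K$. Lemma 2 gives $\|f\|_{h_*}\le\|f\|_{\mathcal K}\le\sqrt m\|f\|_{h_*}$. If $h_*=0$, this holds in the limit with $k_0(x,y)=\mathbb I_{x=y}$. For the other bound, use the sum of the kernels in $\mathcal K'$. Its distortion is at most $C\sqrt{|\mathcal K'|\log m}$.

*Proof of the lower bound.* Let $q=\min\{\nu-1,n\}$. The case $q=0$ is trivial. Apply Lemma 1 to the leaves of a complete $n$-ary tree of height $q+1$, with $P_j$ the partition into subtrees of height $j$. Suppose that $F(a)=\sum_xa(x)\psi(x)$ satisfies (1).

Let $\psi_j$ be the average of $\psi$ over the $P_j$-cell of a uniformly random leaf, and let $w_j=\mathbb E\|\psi_j-\psi_{j+1}\|^2$. Martingale differences are orthogonal, so $W=\sum_{j=0}^qw_j$ is the variance of $\psi$. For independent uniform leaves $x,x'$, inequality (1) gives

$$2W=\mathbb E\|\psi(x)-\psi(x')\|^2\le2D^2.$$

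Fix $1\le j\le q$. Choose a uniform subtree of height $j+1$, and two independent uniform children $v,v'$ of it. Form $a$ by drawing one uniform leaf from each of the $n$ children of $v$, independently. Form $b$ from $v'$ in the same way. Then

$$\mathbb E\|F(a)-F(b)\|^2=2n^2w_j+2n\sum_{i\le j-2}w_i\le2n^2w_j+2nW.$$

With probability at least $1/2$ we have $v\ne v'$, and then $Q_j(a-b)=2n^2$. So the left side is at least $n^2/5$, which gives $w_j+W/n\ge1/10$. Summing over $j$ yields $2W\ge q/10$, and hence $D^2\ge q/20$. $\square$

### B.3 PROOF OF THEOREM 3

**Lower bound.** Let $k=\min\{\nu-1,\lfloor(n/2)^{2/5}\rfloor\}$. We may assume $k\ge1$. Put $p=\lceil\sqrt k\rceil$, so that $k^2p\le n$.

Take disjoint ordered sets $V_1,W_1,\dots,V_k,W_k$ of $kp$ sites each, and $n-k^2p$ extra sites. For $x\in\{0,\dots,p\}^k$, let $a_x$ occupy the first $kx_i$ sites of each $V_i$, the first $k(p-x_i)$ sites of each $W_i$, and all extra sites. For $1\le j\le k$, let the cells of $P_j$ be $V_j$, $W_j$, the sets $V_i\cup W_i$ with $i<j$, and the remaining singletons. Then

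$$Q_j(a_x-a_y)=2k^2(x_j-y_j)^2+2k\sum_{i>j}|x_i-y_i|,$$

where the first term is absent for $j=0$. Since $x-y$ has integer entries,

$$2k^2\|x-y\|_\infty^2\le\max_jQ_j(a_x-a_y)\le4k^2\|x-y\|_\infty^2 .$$

By Lemma 1, $\mathcal M_n$ contains the $\ell_\infty$ grid with distortion at most $\sqrt{10}$. Fact 1 now gives $D(n,\mathcal K)\ge c\sqrt k$.

**Reduction of the upper bound.** Theorem 2 supplies the term $\nu^{1/2}$. For the other term, we claim that every finite family with consecutive ratios at least $m^{80}$ satisfies

$$D(n,\mathcal K)\le C\lambda^3n^{1/5},\qquad\lambda=\log(m|\mathcal K|). \tag{2}$$

To see that this suffices, sort the family $\mathcal K'$ of Lemma 3 and split it by residue classes of the index into $C\log^2m$ such families. The direct sum of their embeddings has distortion at most $Cn^{1/5}\log^{3/2}m\,\log^3(m|\mathcal K'|)$ for the original distance. This is at most $Cn^{1/5}\log^5(2n\nu)$.

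We now prove (2). If $|\mathcal K|\le J+1$, the sum of the kernels suffices. Otherwise index the family as in Section 4.1. For $a,b\in\mathcal M_n$, let $X$ be the union of their supports. For any map $H$, write $\Delta H=H(a)-H(b)$. Put

$$f=a-b,\qquad N=\|f\|_{\mathcal K},\qquad B=\max_{j\le0}\|f\|_{h_j},$$

$$T=\sum_{v\in P_{-1}}|f(v)|,\qquad M=\max_\alpha\|\Delta g_\alpha\| .$$

**Lemma 4.** *The random hierarchy is adapted to $X$ with probability at least $1-3m^2\epsilon$.*

In the next three lemmas, $P$ is any hierarchy adapted to $X$.

**Lemma 5.** *$T\le64B^2$.*

**Lemma 6.** *If $T=0$, then $N\le CB$.*

**Lemma 7.** *The residuals satisfy the following bounds.*

*(a) $M\le4N+1$ and $N\le3B+C\lambda M+\frac12$.*

*(b) $\max_\alpha\|g_\alpha(a)\|\le2n$ and $\sum_\alpha\|g_\alpha(a)\|\le C\lambda^2n$.*

*(c) $\sum_\alpha\|\Delta g_\alpha\|\le C\lambda^2(T+1)$.*

An adapted hierarchy exists by Lemma 4, and $T$ is an integer. So either $B\ge1/8$ or $T=0$. In both cases,

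$$\min\{N,1\}\le CB. \tag{3}$$

**Distances at least one.** Assume that $N\ge1$ and that $P$ is adapted to $X$. Lemmas 5 and 7 give

$$\|\Delta g\|^2\le M\sum_\alpha\|\Delta g_\alpha\|\le C\lambda^2N^3 .$$

We have $\min\{1,t^2\}\le2-2e^{-t^2}\le2\min\{1,t^2\}$. So the first component of $\Delta F_P$ has norm at least $\min\{r,M\}$ and at most

$$\sqrt2\min\{r,\|\Delta g\|\}\le\sqrt2\,r^{1/3}\|\Delta g\|^{2/3}\le C\lambda n^{1/5}N .$$

The map $S$ is the identity minus the projection onto the ball of radius $r/4$. It is therefore $1$-Lipschitz and moves each vector by at most $r/4$. By Lemma 7(b), at most $C\lambda^2n/r$ residuals of $a$ or of $b$ lie outside this ball. So the second component of $\Delta F_P$ has norm at least $M-r/2$ and at most

$$C\lambda\sqrt{n/r}\,M\le C\lambda n^{1/5}N .$$

The two lower bounds give $\|\Delta F_P\|\ge M/2$. Lemma 7(a) then gives $N\le6B+C\lambda\|\Delta F_P\|$.

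For every hierarchy, Lemma 7(b) and the convention in Step 2 of Algorithm 1 give $\|F_P(a)\|\le C\lambda n$. Also, $F_P(a)$ is measurable, because it depends only on finitely many integer cell indices. By Lemma 4, the hierarchies not adapted to $X$ contribute at most $C\lambda^2$ to $\mathbb E\|\Delta F_P\|^2$, and the adapted ones have probability at least $1/2$. Hence, whenever $N\ge1$,

$$\|\Delta F\|\le C\lambda n^{1/5}N,\qquad N\le6B+C\lambda\|\Delta F\| . \tag{4}$$

**All distances.** Restrict $F$ to a maximal $1$-separated subset of $\mathcal M_n$, where it is Lipschitz by (4). For $p=2+\log|\mathcal K|$, the map $a\mapsto(\chi_h(a))_{h\in\mathcal K}$ embeds $\mathcal M_n$ into $\ell_p(\ell_2)$ with distortion at most $e$. That space is isometric to a subspace of $L_p$. By Fact 2, the restriction of $F$ extends to a map $\tilde F$ on $\mathcal M_n$ with Lipschitz constant at most $\Lambda=C\lambda^{3/2}n^{1/5}\ge1$.

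Given any $a,b$, apply the second inequality of (4) to points of the separated set within distance $1$ of them. That inequality is trivial if these two points coincide. We obtain, for an absolute constant $C_1\ge1$,

$$N\le6B+C_1\lambda\|\Delta\tilde F\|+C_1\lambda\Lambda .$$

If $N\ge2C_1\lambda\Lambda$, the last term can be absorbed on the left. Otherwise (3) gives $N\le2C_1\lambda\Lambda\min\{N,1\}\le C\lambda\Lambda B$. In both cases,

$$N\le C\lambda\big(\|\Delta\tilde F\|+\Lambda B\big).$$

The map $a\mapsto\big(\tilde F(a),(\Lambda\chi_{h_j}(a))_{j\le0}\big)$ is $\Lambda\sqrt{J+2}$-Lipschitz. By the last inequality, its distortion is at most $C\lambda\Lambda\sqrt{J+2}\le C\lambda^3n^{1/5}$. This proves (2). $\square$

### B.4 PROOF OF THEOREM 4

*Proof.* The upper bound is part of Theorem 2. For the lower bound, fix $D>D(n,\mathcal K)$. Apply Lemma 1 to $\{1,\dots,q+1\}$, where $P_j$ consists of $\{1,\dots,j+1\}$ and singletons. Consider subsets $a=\{i_1<\dots<i_n\}$ and $b=\{i_1'<\dots<i_n'\}$.

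- If they interlace, meaning $i_1<i_1'<i_2<\dots<i_n<i_n'$, then $Q_j(a-b)\le2n$ for all $j$.
- If they are separated, meaning $i_n<i_1'$, then $Q_{i_n-1}(a-b)\ge n^2$.

For each $q$, take a map satisfying (1) and translate it to vanish at $\{1,\dots,n\}$. These maps are uniformly bounded. A subsequential limit of their Gram matrices yields a bounded Hilbert-valued map $F$ on all $n$-subsets of $\mathbb N$. Its squared distances are at most $2nD^2$ on interlaced pairs and at least $n^2/5$ on separated pairs.

In either pattern, take iterated limits of $\|F(a)-F(b)\|^2$ along a fixed free ultrafilter, starting with the largest index. The limits of $\|F(a)\|^2$ and $\|F(b)\|^2$ do not depend on the pattern. In $\langle F(a),F(b)\rangle$, each limit replaces one factor by a weak limit and leaves the other unchanged. In both patterns the result is $\|w\|^2$, where $w$ is the iterated weak limit of $F$. The two limiting distances are thus equal, and $n^2/5\le2nD^2$. $\square$

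## C PROOF FOR LEMMAS

### C.1 PROOF FOR LEMMA 1

Choose $h_0<\dots<h_q$ in $\mathcal K$ with consecutive ratios at least $2$. Put $t_0=0$, $t_j=h_j$ for $1\le j\le q$, and $t_{q+1}=2h_q$. Place $x$ at

$$\sum_{j=0}^q\sqrt{(t_{j+1}-t_j)/2}\;\mathbf e_{j,P_j(x)}.$$

Two points that first share a cell at level $l$ have squared distance $t_l$, where $l=q+1$ if they never share a cell. Hence

$$k_h(x,y)=e^{-t_{q+1}/h}+\sum_{j=0}^q\big(e^{-t_j/h}-e^{-t_{j+1}/h}\big)\mathbb I_{x\sim_jy}.$$

Since $f$ sums to zero, $\|f\|_h^2$ is a combination of the $Q_j(f)$ with nonnegative coefficients whose sum is at most $1$. For $h=h_j$, the coefficient of $Q_j(f)$ is at least $e^{-1}-e^{-2}>1/5$. $\square$

### C.2 PROOF FOR LEMMA 2

Rescale so that $h_*=1$. Use the feature map $\chi(x)=e^{-|x|^2/2}\bigoplus_{l\ge0}x^{\otimes l}/\sqrt{l!}$ of $k_2$, in a complex Hilbert space. The operator $R=\sum_xf(x)\chi(x)\chi(x)^*$ has rank at most $m$, and $\|R\|_{\rm HS}^2=E(1)$.

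The Gaussian kernel on $\mathbb R^{2d}$ is invariant under orthogonal maps. Hence

$$V:\ \chi(x)\otimes\chi(y)\mapsto\chi\Big(\frac{x+y}{\sqrt2}\Big)\otimes\chi\Big(\frac{x-y}{\sqrt2}\Big)$$

extends to a linear isometry.

Let $\omega=1-2/h$. Then $|\omega|\le1$, because $\operatorname{Re}h\ge1$. Let $\Gamma$ be the contraction that multiplies the $l$-th summand by $\omega^l$. It satisfies $\chi(z)^*\Gamma\chi(z)=e^{-2|z|^2/h}$. Therefore

$$|E(h)|=\big|\operatorname{tr}[V^*(I\otimes\Gamma)V(R\otimes R)]\big|\le\|R\|_{\rm tr}^2\le m\|R\|_{\rm HS}^2 .\qquad\square$$

### C.3 PROOF FOR LEMMA 3

Since $\nu<\infty$, the closure $\overline{\mathcal K}$ is compact and has minimum $h_*>0$. It defines the same norm as $\mathcal K$. Put $h_*$ into $\mathcal K'$.

We may compute $E(h)=\|f\|_h^2$ in the span of the support of $f$, so assume $d\le m$. Then $E(h)=\mathbb E|\hat f(\xi)|^2$ for $\xi\sim\mathcal N(0,2I/h)$. Comparing densities gives $E(h)\le(h/h_*)^{m/2}E(h_*)\le2E(h_*)$ for $h_*\le h\le(1+1/m)h_*$.

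Cover the larger bandwidths by the shells $h_*+[s,2s]$, where $s=2^ih_*/m$ and $i\ge0$. By Lemma 2, $|E|\le mE(h_*)$ on the disc with center $h_*+3s/2$ and radius $3s/2$. By Cauchy's estimates, the Taylor polynomial of degree less than $p$ at this center approximates $E$ on the shell within $\frac32\,3^{-p}mE(h_*)$. Choose $p=\lceil C\log m\rceil$ so that this error is at most $E(h_*)/(p+1)$.

If a shell contains at most $p$ points of $\overline{\mathcal K}$, put all of them into $\mathcal K'$. Otherwise choose $p$ such points $t_1,\dots,t_p$ that maximize the absolute Vandermonde determinant, and put these into $\mathcal K'$. This choice does not depend on $f$. By maximality, their Lagrange polynomials are bounded by $1$ on the part of $\overline{\mathcal K}$ in the shell. Interpolating the Taylor polynomial gives, on that part,

$$E(h)\le\sum_{l=1}^pE(t_l)+E(h_*)\le(p+1)\|f\|_{\mathcal K'}^2 .$$

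It remains to count shells. There are $O(\log m)$ shells with $s<h_*$. Each other shell lies in $[s,3s]$, so points in two such shells whose indices differ by at least $3$ have ratio greater than $2$. At most $3\nu$ of these shells therefore meet $\overline{\mathcal K}$. Finally, $h/(m+1)\le h-h_*\le h$ on every shell, so an interval of ratio $m^{80}$ meets $O(\log m)$ shells. $\square$

### C.4 PROOF FOR LEMMA 4

The partitions are nested because their meshes are powers of two and they share one shift. Fix two points at distance $s>0$. They are separated by $P_j$ with probability at most $\mathbb E|\langle\zeta,x-y\rangle|/\rho_j\le s/\rho_j$. Summed over the levels with $s<\sigma_j/\epsilon$, these bounds decrease geometrically and total at most $2\epsilon$.

The points share a cell of $P_{j-1}$ with probability at most $\Pr(|\langle\zeta,x-y\rangle|\le\rho_{j-1})\le\rho_{j-1}/s$. Summed over the levels with $s>\epsilon\sigma_j$, these bounds total at most $4\epsilon$. A union bound over at most $m^2/2$ pairs completes the proof. $\square$

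### C.5 PROOF FOR LEMMA 5

Points of $X$ in different cells of $P_j$ have kernel value at most $e^{-1/\epsilon^2}$. Since $\sum_x|f(x)|\le m$,

$$\big|\|\varphi_j(f)\|^2-\|f\|_{h_j}^2\big|\le m^2e^{-1/\epsilon^2}\le\epsilon^2 . \tag{5}$$

Assume $T\ge1$. For $v\in P_j$, let $t(v)=\sum_u|f(u)|$, where $u$ ranges over the children of $v$ in $P_{j-1}$. Thus $t(v)\ge|f(v)|$. Call $v$ *dominated* if some child satisfies $|f(u)|\ge\frac34t(v)>0$.

Choose $v_{-1}\in P_{-1}$ with probability $|f(v_{-1})|/T$. Then descend to level $-J$, moving from $v$ to its child $u$ with probability $|f(u)|/t(v)$. By induction, $\Pr(v_j=v)\le|f(v)|/T$.

The path is determined by its last cell, so its entropy is at most $\log m$. A step from a cell that is not dominated has conditional entropy at least $\log(4/3)>1/4$. There are $J-1\ge8\log m$ steps. So for some $j$ with $-J<j\le-1$, the cell $v_j$ is dominated with probability at least $1/2$. At this level,

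$$\sum_{v\in P_j\text{ dominated}}|f(v)|\ge T/2 .$$

Let $v\in P_j$ be dominated. Moving the points of each child to one point of $X$ in that child changes $\chi_{h_j}(f_v)$ by at most $\sqrt2m\epsilon$. The triangle inequality gives

$$\|f_v\|_{h_j}\ge t(v)/2-\sqrt2m\epsilon\ge t(v)/4 .$$

Since $t(v)$ is a positive integer, $\|f_v\|_{h_j}^2\ge|f(v)|/16$. Summing over dominated cells and using (5), we get $B^2\ge T/32-\epsilon^2\ge T/64$. $\square$

### C.6 PROOF FOR LEMMA 6

Additive estimates such as (5) do not suffice here, because $B$ may be arbitrarily small. Assume $d\le m$, and put $h=h_{-1}$. Realize $\chi_h(x)$ as the normalized function $z\mapsto e^{-2|z-x|^2/h}$ in $L^2(\mathbb R^d)$.

*Localization.* For a unit vector $e$, define $\mathcal A=\langle e,z\rangle+\frac h4\partial_e$ and $\mathcal A^*=\langle e,z\rangle-\frac h4\partial_e$. Then $\mathcal A\chi_h(x)=\langle e,x\rangle\chi_h(x)$. Also $\mathcal A\mathcal A^*-\mathcal A^*\mathcal A=h/2$. So for real $t$ and Schwartz functions $u$,

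$$\|(\mathcal A^*-t)u\|^2=\|(\mathcal A-t)u\|^2+\tfrac h2\|u\|^2 . \tag{6}$$

Take at most $m$ distinct points $x_1,x_2,\dots$. Let $u_1,u_2,\dots$ be the Gram–Schmidt orthonormalization of their feature vectors. The operator $\mathcal A$ preserves their span. In this basis it is upper triangular, with diagonal entries $t_k=\langle e,x_k\rangle$. Bessel's inequality and (6) give

$$\|(\mathcal A-t_k)u_k\|^2=\sum_{l<k}\langle u_k,\mathcal A^*u_l\rangle^2\le\sum_{l<k}\|\mathcal A^*u_l\|^2-\sum_{i,l<k}\langle\mathcal Au_i,u_l\rangle^2=\frac{(k-1)h}2 . \tag{7}$$

The last equality holds because the double sum equals $\sum_{i<k}\|\mathcal Au_i\|^2$. Multiplication by $\langle e,z\rangle$ is $(\mathcal A+\mathcal A^*)/2$. Thus (6) and (7) imply, for every unit vector $e$,

$$\|\langle e,z-x_k\rangle u_k\|\le\sqrt{mh}. \tag{8}$$

*Separating the cells.* Fix $v\in P_{-1}$. Apply this construction to $X\cap v$ and to $X\setminus v$, obtaining bases $(u_k)$ and $(u_l')$ with points $(x_k)$ and $(x_l')$. Taking $e$ parallel to $x_k-x_l'$ in (8) gives

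$$|x_k-x_l'|\,|\langle u_k,u_l'\rangle|\le2\sqrt{mh}.$$

Since $|x_k-x_l'|\ge\sqrt h/\epsilon$, the cosine of the angle between the two spans is at most $2m^{3/2}\epsilon\le1/2$. Consequently $\|f_v\|_h\le2\|f\|_h\le2B$.

*Decay at larger bandwidths.* Fix $j\ge0$. On the span associated with $X\cap v$, the diagonal part of $\mathcal A-t_1$ has norm at most $\epsilon\sigma_0$. By (7), its off-diagonal part has norm at most $m\sqrt h\le\epsilon\sigma_0$. This operator multiplies the coefficient of $\chi_h(x)$ by $\langle e,x-x_1\rangle$.

Letting the larger bandwidth tend to infinity in Lemma 2 shows that $|\sum_xw(x)|\le\sqrt m\|w\|_h$ for all $w$ supported on $X$. Hence, for all $\xi\in\mathbb R^d$ and $l\ge1$,

$$\Big|\sum_{x\in v}f(x)\langle\xi,x-x_1\rangle^l\Big|\le\sqrt m\,(2\epsilon\sigma_j|\xi|)^l\,\|f_v\|_h .$$

The sum vanishes for $l=0$, because $T=0$. Expanding the exponential gives

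$$|\hat f_v(\xi)|\le2\sqrt m\,B\,\big(e^{2\epsilon\sigma_j|\xi|}-1\big).$$

Take $\xi=\sqrt2\,\zeta/\sigma_j$, with $\zeta$ standard Gaussian in dimension at most $m$. Then

$$\|f_v\|_{h_j}^2\le4mB^2\,\mathbb E\big(e^{3\epsilon|\zeta|}-1\big)^2\le Cm^2\epsilon^2B^2 .$$

At most $m$ cells meet $X$, so $\|f\|_{h_j}\le Cm^2\epsilon B\le CB$. $\square$

### C.7 PROOF FOR LEMMA 7

*Preparation.* Let $\ell=1+\lfloor\log_2q\rfloor\le C\lambda$ be the number of lengths of dyadic intervals. For $j\ge0$, put

$$e_j=\max\{|x-y|/\sigma_j:\ x,y\in X,\ x\sim_{j-1}y\}.$$

For each pair of points, these ratios are at most $\epsilon$ and decrease geometrically in $j$. Hence $\sum_je_j\le m^2\epsilon$. Also, $\|\varphi_j(x)-\varphi_j(y)\|\le\sqrt2e_j$ whenever $x,y\in X$ and $x\sim_{j-1}y$.

Fix a representative $x_u\in X\cap u$ for each cell $u$ that meets $X$. Define $g_j^*$ like $g_j$, with $\varphi_j(x_u)$ in place of the average $\varphi_j(a_u)/a(u)$. Set $g_{ij}^*=g_{ij}$. The coefficients of these averages in $g_j(a)$ sum to $\sum_v\|\varphi_{j-1}(a_v)\|\le n$. This proves the first bound in (b). It also gives

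$$\sum_\alpha\|g_\alpha(a)-g_\alpha^*(a)\|\le\sqrt2\,n\sum_je_j\le m^3\epsilon, \tag{9}$$

and likewise for $b$. We use the same formulas for $g^*$ on multisets in $X$ with fewer than $n$ points.

*Proof of (a).* Let $y_j(a)=(\|\varphi_j(a_v)\|)_{v\in P_j}$, so that $\|\Delta y_j\|\le\|\varphi_j(f)\|$. The vector $y_j-g_{ij}$ is obtained from $y_i$ by taking Euclidean norms of blocks, which is a $1$-Lipschitz operation. Thus

$$\big|\|\Delta y_j\|-\|\Delta g_{ij}\|\big|\le\|\Delta y_i\| . \tag{10}$$

The map $y\mapsto(y_u^2/\|y\|)_u$, extended by $0$ at the origin, is $3$-Lipschitz from $\ell_2$ to $\ell_1$. Indeed, its derivative in direction $w$ has entries $2y_uw_u/\|y\|-y_u^2\langle y,w\rangle/\|y\|^3$, whose absolute values sum to at most $3\|w\|$. Contributions from different cells of $P_j$ are orthogonal. So $\varphi_j-g_j^*$ is a $3$-Lipschitz function of $y_{j-1}$, and

$$\big|\|\varphi_j(f)\|-\|\Delta g_j^*\|\big|\le3\|\Delta y_{j-1}\| . \tag{11}$$

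Equations (5) and (9)–(11) give $M\le4N+1$.

Conversely, $(0,j-1]$ is a disjoint union of at most $\ell$ dyadic intervals. Iterating (10) gives $\|\Delta y_{j-1}\|\le B+\epsilon+\ell M$. Then (5), (9) and (11) give $\|f\|_{h_j}\le3B+(3\ell+1)M+\frac12$ for every $j\ge1$. This proves (a).

*Inserting one point.* Let $w$ be a multiset in $X$ with fewer than $n$ points, and let $w'=w+\delta_x$ with $x\in X$. We show that

$$\sum_\alpha\|g_\alpha^*(w')-g_\alpha^*(w)\|\le C\lambda^2 . \tag{12}$$

For $0\le i\le j\le q$, put

$$v_j=P_j(x),\qquad\mu_j=w'(v_j),\qquad s_i=\langle\varphi_i(w'),\varphi_i(x)\rangle,\qquad\theta_{ij}=1-s_i/\mu_j ,$$

and define $\mu_{-1}$ in the same way. Both $\mu_j$ and $s_j$ are nondecreasing in $j$. Moreover, $1\le s_i\le\mu_i\le n$ and $s_i\ge(1-e_i^2)\mu_{i-1}$. Therefore

$$0\le\theta_{ij}\le\log(\mu_j/\mu_{i-1})+e_i . \tag{13}$$

Let $\beta=\|\varphi_i(w_{v_j})\|$ and $\beta'=\|\varphi_i(w'_{v_j})\|$. We have $\beta'^2-\beta^2=2s_i-1$ and $\beta+\beta'\le2\mu_j-1$. Hence

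$$1-2\theta_{ij}\le\frac{2s_i-1}{2\mu_j-1}\le\beta'-\beta\le1 . \tag{14}$$

Only the coordinate $v_j$ of $g_{ij}$ changes. Apply (14) to the pairs $(i,j)$ and $(j,j)$, and note that $\theta_{jj}\le\theta_{ij}$. It follows that $g_{ij}$ changes by at most $2\theta_{ij}$.

For $g_j^*$, take $i=j-1$ and $z=\varphi_j(x_{v_i})$. The contribution of $v_j$ to $\varphi_j(w)-g_j^*(w)$ is $\beta z+R/\beta$, where

$$R=\sum_{u\in P_i,\ u\subset v_j,\ u\ne v_i}\|\varphi_i(w_u)\|^2\,\big(\varphi_j(x_u)-z\big).$$

We read $R/\beta$ as zero when $\beta=0$, in which case $R=0$. The insertion does not change $R$.

Let $\eta^2$ be the sum of the coefficients in $R$. Then $\|R\|\le2\eta^2$ and $\eta\le\min\{\beta,\mu_j-s_i\}$. Also $\beta'\ge s_i$, by the Cauchy–Schwarz inequality. Using $0\le\beta'-\beta\le1$, we find that $R/\beta$ changes by at most

$$\frac{2\eta}{\beta'}\le2\min\Big\{1,\frac{\mu_j-s_i}{s_i}\Big\}\le4\theta_{ij}.$$

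The term $\varphi_j(w)$ increases by $\varphi_j(x)$, which is within $\sqrt2e_j$ of $z$. Together with (14), this shows that $g_j^*$ changes by at most $6\theta_{j-1,j}+\sqrt2e_j$.

Dyadic intervals of one length are disjoint. Summing over them gives

$$\sum\log(\mu_j/\mu_{i-1})=\sum\log(\mu_j/\mu_i)+\sum\log(\mu_i/\mu_{i-1})\le2\log n .$$

By (13), the total change of all residuals is at most $C\ell(1+\log n)$. This proves (12).

*Proof of (b) and (c).* The residuals of the empty multiset vanish. Building $a$ by $n$ insertions, and using (9) and (12), proves the second bound in (b).

To transform $a$ into $b$, match $\min\{a(v),b(v)\}$ points inside each cell $v\in P_{-1}$. Delete the unmatched points of $a$, move each matched point to its partner, and insert the unmatched points of $b$. There are $T$ deletions and insertions in total, and each costs at most $C\lambda^2$ by (12).

A move inside a cell of $P_{-1}$ changes both $\varphi_j$ and $y_j$ by at most $\sqrt2e_j$, for every $j\ge0$. By the Lipschitz bounds used for (10) and (11), it changes $g_{ij}$ by at most $\sqrt2(e_i+e_j)$ and $g_j^*$ by at most $\sqrt2(e_j+3e_{j-1})$. All moves together thus cost at most $Cn\ell m^2\epsilon\le C\lambda$. Adding the error (9) proves (c). $\square$
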